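\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[mathscr]{euscript}

\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\K}{\mathscr{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Reach}{\mathcal{V}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\sfm}{\textsc{fm(df}$\to$\textsc{sso)}}
\newcommand{\mfm}{\textsc{fm(df}$\to$\textsc{smo)}}
\newcommand{\PS}{\textsf{PSPACE}}

\begin{document}

\title{A short proof that nondeterministic minimization of deterministic
filters is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nondeterministic minimization of deterministic filters}
\institute{}
\maketitle

\begin{abstract}
Combinatorial filters are finite transition systems that turn a stream of
observations into a stream of outputs. Given a deterministic filter and a
number $k$, one may ask whether a nondeterministic filter with at most $k$
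states can take its place. Zhang and Shell stated that this problem is
PSPACE-complete, both for unrestricted replacements and for those that must
give each string a single output. Their reduction, however, concerns the
different problem of checking a given replacement. We give a short proof of
the minimization theorem itself, treating both classes at once and relying
only on the theorems of Kozen and Savitch. The reduction trades a row of a
square grid of states for a slightly shorter column. When the number of
outputs is part of the input, hardness holds even with two observations, and
even for the question of whether one state can be saved.
\keywords{Discrete filters \and State minimization \and Nondeterminism}
\end{abstract}

\section{Introduction}

Deterministic finite automata are easy to minimize, so long as the result must
also be deterministic. If it may be nondeterministic then, as Jiang and
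Ravikumar showed~\cite{JR}, the problem becomes \PS-complete.

The same question arises in robotics, where estimators and feedback plans are
encoded as combinatorial filters~\cite{Tovar}. For these, even deterministic
minimization is \textsf{NP}-hard~\cite{OS}. Zhang and Shell~\cite{ZS1} proved
\PS-completeness when both the input and the minimizer may be
nondeterministic, and left open the case of a deterministic input. In a
sequel~\cite{ZS2} they introduced \emph{string single-output} filters, which
may branch internally but must commit to one output for each string. Theorem~2
of that paper states that minimizing a deterministic filter is \PS-complete,
whether the minimizer is string single-output or unrestricted. The reduction
offered there is brief, but what it shows to be hard is checking one filter
against another. That does not imply hardness of minimization (see
Section~\ref{sec:diff}), and we know of no other proof of the theorem.

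The present paper proves it with one table of outputs and one cut-and-paste
argument. The overall plan is that of Jiang and Ravikumar: private letters make
some states indispensable, and an all-accepting state can be dropped exactly
when the others jointly cover it. Ruszil~\cite{Ruszil} recently used a similar
state, and the same source problem as ours, for primality of automata. Our lower
bound is a fooling-set argument~\cite{Birget,GS}.

One further idea is needed, because an automaton can reject by crashing whereas
a filter must spend states on reporting the rejection. We take $n+1$ copies of
an $n$-state automaton and let a single extra copy report rejection for all of
them. This costs $n$ states and, if the all-accepting state of every copy can
then be dropped, saves $n+1$.

Section~\ref{sec:two} contains this construction and its analysis.
Section~\ref{sec:hard} deduces the theorem and extends it to a binary alphabet.

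\section{Basic definitions}

We follow the terminology of~\cite{ZS2}.

\begin{definition}[filter]
A \emph{filter} $\F$ is a finite directed graph with a non-empty set of initial
states, whose edges are labeled by observations from a finite alphabet, and in
which each state $v$ bears a non-empty finite set $c(v)$ of outputs, or
\emph{colors}.
\end{definition}

Write $|\F|$ for the number of states. A \emph{tracing} of a string $s$ is a
path labeled $s$ from an initial state. Let $\Reach_\F(s)$ be the set of states
at which tracings of $s$ end, and let $\Col(\F,s)$ be the union of their color
sets. If $s$ has no tracing, it \emph{crashes}. The strings that do not crash
form the prefix-closed language $\Lang(\F)$.

\begin{definition}[classes of filter]
A filter is \emph{tracing-deterministic} if it has one initial state and each
state has at most one successor under each observation. It is \emph{vertex
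single-output} if every state has one color. It is \emph{string single-output}
if every string in its language has one color.
\end{definition}

\begin{definition}[output simulation]
A filter $\G$ \emph{output simulates} $\F$ if
$\varnothing\neq\Col(\G,s)\subseteq\Col(\F,s)$ for every $s\in\Lang(\F)$.
\end{definition}

We study the decision form of minimization.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Problem: Filter Minimization}\\[2pt]
\emph{Input:} A tracing-deterministic filter $\F$ and $k\in\mathbb{N}$.\\
\emph{Question:} Does some $\G$ with $|\G|\le k$ output simulate $\F$?}}
\medskip

\noindent In \sfm{} the filter $\G$ must be string single-output. In \mfm{} it
is unrestricted.

\section{Two filters leading to the reduction}\label{sec:two}

Fix a complete deterministic automaton with alphabet $\Sigma$ and states
$Q=\{1,\dots,n\}$, where $n\ge2$, and fix $S\subseteq Q$. Write $q\cdot w$ for
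the state to which the word $w\in\Sigma^*$ takes $q$. Call $w$ a
\emph{gathering word} if $q\cdot w\in S$ for all $q\in Q$. We build a filter
that can be made smaller exactly when there is no gathering word.

\subsection{Trading a row for a column}

Introduce new \emph{test} letters $t_0,\dots,t_n$. A state $q\in Q$
\emph{passes} $t_0$ if $q\notin S$, and passes $t_p$, for $p\ge1$, if $q=p$.
Otherwise it \emph{fails}. Add a state $0$ with $0\cdot\sigma=0$ for all
$\sigma\in\Sigma$.

Both filters below have a white initial state, the \emph{root}, and leaves
$\ell_0,\dots,\ell_{n+1}$, where $\ell_a$ has color $a$. Their remaining states
are gray and form a grid of pairs $(q,a)$, with row $q$ and column $a$. Each
$\sigma\in\Sigma$ leads from $(q,a)$ to $(q\cdot\sigma,a)$.

\smallskip
The filter $\F$ has rows $0,\dots,n$ and columns $1,\dots,n+1$. Its other edges
are these:
\begin{itemize}
\item A new letter $x_{q,a}$ leads from the root to $(q,a)$.
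\item For $q\in Q$, each test leads from $(q,a)$ to $\ell_a$ if $q$ passes it,
and to $\ell_0$ if $q$ fails it.
\item The test $t_0$ leads from $(0,a)$ to $\ell_a$.
\end{itemize}
Thus $\F$ is tracing-deterministic and vertex single-output.

\smallskip
The filter $\F'$ has the same alphabet. It drops row $0$ and gains a column $0$,
which takes over the reporting of failures. Its other edges are as follows, for
$q\in Q$ and $1\le a\le n+1$:
\begin{itemize}
\item The letter $x_{q,a}$ leads from the root to both $(q,a)$ and $(q,0)$.
\item The letter $x_{0,a}$ leads from the root to all of $(1,a),\dots,(n,a)$.
\item A test that $q$ passes leads from $(q,a)$ to $\ell_a$. A test that $q$
fails leads from $(q,0)$ to $\ell_0$.
\end{itemize}
The grids have $(n+1)^2$ and $n(n+2)$ states respectively, so $|\F'|=|\F|-1$.

\subsection{When the trade works, and when nothing does}

\begin{lemma}\label{lem:upper}
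The filter $\F'$ is string single-output. If there is no gathering word, then
$\F'$ output simulates $\F$.
\end{lemma}

\begin{proof}
The table gives all outputs of both filters. Here $w\in\Sigma^*$, $q\in Q$ and
$1\le a\le n+1$, and strings not listed crash in both.
\begin{center}\small
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{}}
\toprule
String & In $\F$ & In $\F'$\\
\midrule
empty & white & white\\
$x_{q,a}w$ or $x_{0,a}w$ & gray & gray\\
$x_{q,a}wt_p$ & $a$ if $q\cdot w$ passes $t_p$, else $0$ & as in $\F$\\
$x_{0,a}wt_0$ & $a$ & $a$, but crashes iff $w$ is gathering\\
$x_{0,a}wt_p$, $p\ge1$ & crashes & $a$, or crashes\\
\bottomrule
\end{tabular}
\end{center}
For the third line, $x_{q,a}w$ reaches $(q\cdot w,a)$ and $(q\cdot w,0)$ in
$\F'$, and exactly one of these has a $t_p$-edge. For the last two lines,
$x_{0,a}w$ reaches the states $(q\cdot w,a)$, $q\in Q$. Their tests lead only to
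$\ell_a$, and none has a $t_0$-edge exactly when $w$ is gathering. Both claims
can now be read from the table. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
If there is a gathering word, then every filter $\G$ that output simulates $\F$
has $|\G|\ge|\F|$.
\end{lemma}

\begin{proof}
Each of the colors white, $0,\dots,n+1$ is the output of some string in $\F$, so
$\G$ has a state bearing only that color. It remains to find $(n+1)^2$ states
bearing only gray.

Let $w$ be a gathering word. Put $z_0=wt_0$, and $z_p=t_p$ for $1\le p\le n$.
For $0\le p\le q\le n$ and every column $b$, the string $x_{q,b}z_p$ lies in
$\Lang(\F)$ and
\begin{equation}\label{eq:fool}
\Col(\F,x_{q,b}z_p)=
\begin{cases}\{b\}&\text{if }p=q,\\ \{0\}&\text{if }p<q.\end{cases}
\end{equation}
Indeed, if $1\le p<q$ then $q$ fails $t_p$, and if $0=p<q$ then $q\cdot w\in S$
fails $t_0$.

For each grid state $(p,a)$ of $\F$, choose a tracing of $x_{p,a}z_p$ in $\G$,
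and let $v_{p,a}$ be its state after the first letter. This state bears only
gray, and the tracing ends in color $a$. Suppose $v_{p,a}=v_{q,b}$, with
$p\le q$. Joining the first edge of one tracing to the rest of the other shows
that $a\in\Col(\G,x_{q,b}z_p)$. Since $a\neq0$, output simulation and
\eqref{eq:fool} force $p=q$ and $a=b$. So the $(n+1)^2$ states $v_{p,a}$ are
distinct. \qed
\end{proof}

\section{Hardness of \sfm{} and \mfm}\label{sec:hard}

\subsection{Complexity of the two problems}

The upper bound is by exhaustive search, as in~\cite{ZS1,ZS2}. It uses Savitch's
theorem~\cite{Savitch} that nondeterministic polynomial space equals \PS.

\begin{lemma}[membership]\label{lem:member}
Both \sfm{} and \mfm{} are in \PS.
\end{lemma}

\begin{proof}
Let $(\F,k)$ be an instance. If $k\ge|\F|$, keeping one color at each state of
$\F$ gives a solution. Otherwise, enumerate all filters $\G$ with at most $k$
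states over the observations and colors of $\F$. These suffice, because a
solution remains one when we delete all other observations and all states not
reached by a string of $\Lang(\F)$.

A candidate $\G$ is unsuitable exactly when some string $s$ violates output
simulation or, for \sfm, has $|\Col(\G,s)|>1$. Whether $s$ does so depends only
on $\Reach_\F(s)$ and $\Reach_\G(s)$. We can guess $s$ letter by letter while
storing just these two sets, so Savitch's theorem tests each candidate in
polynomial space. \qed
\end{proof}

For the lower bound we start from a standard complete problem.

\begin{lemma}[Kozen~\cite{Kozen}]\label{lem:kozen}
Given a list of complete deterministic finite automata over a common alphabet,
it is \PS-complete to decide whether some word is accepted by all of them.
\end{lemma}

The passage from this problem to gathering words is known
(see~\cite[Theorem~3]{BFS}), and is short enough to include.

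\begin{lemma}[hardness]\label{lem:hard}
Both \sfm{} and \mfm{} are \PS-hard.
\end{lemma}

\begin{proof}
Take a list as in Lemma~\ref{lem:kozen}, with at least two entries. Let $Q$ be
the disjoint union of the state sets and $S$ the set of all accepting states.
Add a letter $\rho$ that returns each automaton to its initial state. If all the
automata accept $u$, then $\rho u$ is a gathering word. If $w$ is a gathering
word, then they all accept the longest suffix of $w$ that contains no $\rho$.

Now build $\F$ as in Section~\ref{sec:two}, in polynomial time, and let
$k=|\F|-1$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, in either problem
$(\F,k)$ is a yes-instance exactly when there is no gathering word. As \PS{} is
closed under complement, both problems are hard. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Both \sfm{} and \mfm{} are \PS-complete.
\end{theorem}

\begin{proof}
This is Lemma~\ref{lem:member} together with Lemma~\ref{lem:hard}. \qed
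\end{proof}

\subsection{Minimization problems with a binary alphabet}

The hardness claim in~\cite{ZS2} is made for alphabets with two or more letters.
To reach two letters, we use the familiar device of replacing each state by a
cycle that counts through the alphabet (cf.~\cite[Theorem~4]{BFS}). Recording
the counter in the color makes the states easy to count.

Given a filter $\K$ over $\{y_0,\dots,y_{d-1}\}$, define $\widehat\K$ over
$\{\mathtt0,\mathtt1\}$ as follows. Its states are the pairs $(v,j)$, for $v$ a
state of $\K$ and $0\le j<d$, and $(v,j)$ has color set $c(v)\times\{j\}$. The
state $(v,0)$ is initial if $v$ is. The letter $\mathtt0$ leads from $(v,j)$ to
$(v,(j+1)\bmod d)$. The letter $\mathtt1$ leads from $(v,j)$ to $(v',0)$
whenever $y_j$ leads from $v$ to $v'$.

Every binary string has a unique form
$s=\mathtt0^{i_1}\mathtt1\cdots\mathtt0^{i_r}\mathtt1\,\mathtt0^{i}$. Say that
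$s$ \emph{spells} $u=y_{i_1}\cdots y_{i_r}$, with subscripts taken modulo $d$,
and has \emph{phase} $j=i\bmod d$. Then
$\Reach_{\widehat\K}(s)=\Reach_\K(u)\times\{j\}$, and so
\begin{equation}\label{eq:code}
\Col(\widehat\K,s)=\Col(\K,u)\times\{j\}.
\end{equation}
Hence the encoding preserves output simulation and the string single-output
property. It also preserves tracing-determinism and the vertex single-output
property, and $|\widehat\K|=d\,|\K|$. The next lemma supplies a converse.

\begin{lemma}[decoding]\label{lem:decode}
Let $\F$ be a filter over $\{y_0,\dots,y_{d-1}\}$. If $\G$ output simulates
$\widehat\F$, then some filter with at most $|\G|/d$ states output simulates
$\F$.
\end{lemma}

\begin{proof}
Let $U_j$ be the set of states of $\G$ reached by strings of
$\Lang(\widehat\F)$ with phase $j$. By~\eqref{eq:code}, every color of such a
state has second coordinate $j$. So the sets $U_j$ are disjoint, and we can fix
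$j$ with $|U_j|\le|\G|/d$. Put
$h(y_i)=\mathtt0^{d-j+i}\,\mathtt1\,\mathtt0^{j}$ and extend $h$ to strings by
concatenation. Then $\mathtt0^jh(u)$ spells $u$ and has phase $j$.

Define $\K$ on the states $U_j$. Its initial states are
$\Reach_\G(\mathtt0^j)$, it has a $y$-edge from $v$ to $v'$ whenever $h(y)$
labels a path from $v$ to $v'$ in $\G$, and its colors are the first coordinates
of those in $\G$. For $u\in\Lang(\F)$, the set $\Reach_\G(\mathtt0^jh(u))$ lies
in $U_j$. Since $\Lang(\F)$ is prefix-closed, induction on $u$ shows that this
set equals $\Reach_\K(u)$. It is non-empty and its colors in $\G$ lie in
$\Col(\F,u)\times\{j\}$. So $\K$ output simulates $\F$. \qed
\end{proof}

\begin{theorem}\label{thm:binary}
With the set of colors part of the input, \sfm{} and \mfm{} remain \PS-complete
when the input filter has a binary alphabet and is vertex single-output, and $k$
is one less than its number of states.
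\end{theorem}

\begin{proof}
Encode the filter $\F$ from the proof of Lemma~\ref{lem:hard}. If there is no
gathering word, $\widehat{\F'}$ is a string single-output filter that output
simulates $\widehat\F$ with fewer states. If there is one,
Lemmas~\ref{lem:lower} and~\ref{lem:decode} show that every filter output
simulating $\widehat\F$ has at least $d\,|\F|=|\widehat\F|$ states. \qed
\end{proof}

\section{Differences between checking and minimizing}\label{sec:diff}

Lemma~9 of~\cite{ZS2} shows that it is \PS-hard to check whether a \emph{given}
string single-output filter output simulates a given tracing-deterministic one.
Its reduction uses a single color, and the deterministic filter has a single
state. That filter is already minimal, so the reduction yields no hard instance
of minimization. In fact the two problems separate on one-color filters:
checking is \PS-hard, while one state with a loop on every observation is always
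a minimizer. A proof for minimization has to exclude \emph{every} small
candidate, which is what Lemma~\ref{lem:lower} does.

Our construction covers the checking problem as well, though with more colors.
By the proof of Theorem~\ref{thm:binary}, $\widehat{\F'}$ output simulates
$\widehat\F$ exactly when there is no gathering word.

\section{Summary and Conclusion}

Minimizing a tracing-deterministic filter is \PS-complete, whether or not the
minimizer must be string single-output, and two observations suffice. One
reduction serves both problems because the small filter it constructs is string
single-output, while its lower bound applies to all filters. The number of
colors in the reduction grows with the instance, and we make no hardness claim
for minimization with a fixed number of colors.

\end{document}
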